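# Trading Simulator Calls for Follow-Up Questions: An Asymptotically Exact Minimax Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that lacks context can ask its user more questions, or it can run more simulations to choose better ones. This paper determines the worst-case rate of exchange between the two. The context consists of $K$ arbitrarily correlated binary features with joint entropy at most $H\ge1$ bits, and exactly one of a fixed number $A$ of actions is correct. The agent asks $m$ questions and makes $N$ calls to an exact conditional sampler. Its other computation is free. We prove that its minimax regret against the best adaptive $B$-question policy is asymptotically

$$\Big(1-\frac1A\Big)\min\Big\{1,\ \frac{BH}{m\log_2N}\Big\}.$$

This holds when $m$ is a multiple of $B$, $K$ exceeds a large polynomial in $m$, and $N$ lies between a large polynomial in $m\log K$ and $2^{(1-\gamma)B}$, for fixed $\gamma>0$. Repeated planning against freshly simulated users attains the bound. In the same range, agents that cannot simulate during the dialogue obey the formula with $m$ replaced by $B$, so extra questions do not improve their worst case.

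## 1 Introduction

People rarely tell an assistant everything that bears on their request. A language model can ask for the missing context, but each question costs the user time. The model can also imagine answers and work out what it would do with them, which costs only compute. Anyone designing such an assistant needs to know how far the second resource can replace the first.

Entropy search [Anonymous, 2025] makes this substitution. It simulates answers to candidate questions and asks the one that leaves the least uncertainty about the best action. Its regret analysis assumes either that the search finds a sufficient context, or that the shortfall decays as the search is distilled into a fast policy. That work identifies correlated features as its main challenge and Monte Carlo cost as a limitation. Behind both lies one question: *with a given number of simulations, how many questions does an agent need in order to decide as well as the best short interview?*

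We answer it for worst-case distributions, including the leading constant. The contributions are as follows.

- **An exchange law.** In the range stated in the abstract, the minimax regret is $(1-1/A)\min\{1,BH/(m\log N)\}$, up to a factor arbitrarily close to one (Theorem 3.1). Below saturation, squaring the number of calls is worth as much as doubling the number of questions. The lower bound uses no complexity assumption and covers every form of lookahead.
- **An algorithm that attains it.** The agent fits a $B$-question plan to simulated users, runs the plan on the real user, and repeats. A plan that overfits by $\varepsilon$ must extract about $\varepsilon\log N$ bits from the real user, so total overfitting is bounded. If the simulator exposes a latent user type $Z$ and its likelihoods, a similar bound holds with $H$ replaced by $\mathbb I(Z;X)$, which excludes answer noise (Theorem 3.6). The planning step may take exponential time.
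- **The value of simulating during the dialogue.** Agents that choose their questions using only earlier simulations have minimax regret $(1-1/A)\min\{1,H/\log N\}$ in the same range and to the same precision (Theorem 3.1).

## 2 Background

Logarithms and entropies are in base two, except for $\ln$. We write $h$ for the binary entropy function.

A user has a hidden context $X\in\{0,1\}^K$. Outcomes are categorical, as in Anonymous [2025]: exactly one action $Y\in\mathbb Z_A$ succeeds. The pair $(X,Y)$ has an arbitrary law $P$, and a question reveals one coordinate of $X$. Put $\kappa=1-1/A$.

A *partial context* $\sigma$ assigns values to some features. We identify it with the event that $X$ agrees with it. A *$B$-plan* $\pi$ is a decision tree of depth at most $B$ with an action at each leaf. Let $\mathrm{err}_P(\pi)$ be the probability that its action differs from $Y$. The benchmark is

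$$e_B(P)=\min_{B\text{-plans }\pi}\mathrm{err}_P(\pi).$$

The agent knows $P$ only through a *simulator*. A call names any partial context $\sigma$, real or hypothetical. The simulator returns an independent draw of the entire pair $(X,Y)$ from $P(\cdot\mid\sigma)$, or reports that $P(\sigma)=0$. Each answer or action sampled by entropy search can be obtained from one call.

An *$(m,N)$-agent* asks the real user at most $m$ questions and makes at most $N$ calls, in any adaptive order, and then selects an action $\hat Y$. It may randomize and use unlimited computation. Its *regret* is $\mathbb P(\hat Y\ne Y)-e_B(P)$. The minimax regret is

$$\mathcal R=\inf_{(m,N)\text{-agents}}\ \sup_{P:\ \mathbb H(X)\le H}\ \big[\mathbb P(\hat Y\ne Y)-e_B(P)\big].$$

An agent is *amortized* if it makes no call between its first question and its last. It may train a question policy beforehand and consult the simulator afterwards to select its action. Let $\mathcal R_{\rm am}$ be the minimax regret over amortized agents.

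For the upper bound we also consider a *latent simulator*. Here $P$ is a law of $(Z,X,Y)$, where $Z$ is a user type with finitely many values. A call returns $z\sim P(Z\mid\sigma)$ together with the law $P(X,Y\mid z)$. No conditional independence is assumed. The ordinary simulator is the case $Z=(X,Y)$, in which $\mathbb I(Z;X)=\mathbb H(X)$.

## 3 Scenario Search Algorithm

Scenario Search treats a batch of simulated users as if it were the whole population, and finds the best interview for that batch.

> **Algorithm 1: Scenario Search**, with $R$ rounds and batch size $n$.
>
> 1. Let $\sigma$ be the empty partial context.
> 2. Repeat $R$ times:
>    - Draw $z_1,\dots,z_n$ from $P(Z\mid\sigma)$ and set $\hat P=\frac1n\sum_jP(\cdot\mid z_j,\sigma)$.
>    - Find a $B$-plan $\pi$ that minimizes $\mathrm{err}_{\hat P}(\pi)$.
>    - Ask the real user the questions of $\pi$ and add the answers to $\sigma$.
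> 3. Form $\hat P$ from one more batch and return an action $a$ that maximizes $\hat P(Y=a)$.

With the ordinary simulator, $\hat P$ is the empirical distribution of the batch. The algorithm asks at most $RB$ questions and makes $(R+1)n$ calls. It does not need to know $H$, and it is amortized when $R=1$.

### 3.1 Optimality of Scenario Search

We write $x=(1\pm\gamma)y$ for $(1-\gamma)y\le x\le(1+\gamma)y$.

**Theorem 3.1 (Exchange Law).** *For every $A\ge2$ and $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $B\ge2$, let $m$ be a positive multiple of $B$, let $H\ge1$, and suppose that*

$$K\ge m^C,\qquad (m\log K)^C\le N\le2^{(1-\gamma)B}.\tag{1}$$

*Then*

$$\mathcal R=(1\pm\gamma)\,\kappa\min\Big\{1,\frac{BH}{m\log N}\Big\},\qquad \mathcal R_{\rm am}=(1\pm\gamma)\,\kappa\min\Big\{1,\frac{H}{\log N}\Big\}.$$

*Scenario Search attains both upper bounds, with $R=m/B$ and $R=1$ respectively.*

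The proof is in Appendix 6.5. Within this range, a target regret $\varepsilon<\kappa$ requires $m\log N\approx\kappa BH/\varepsilon$. To match $R$ rounds of Scenario Search with $N$ calls, an amortized agent needs $R$ times as large a value of $\log N$.

The lower bounds rest on two families of instances. In both lemmas, $\eta=\gamma/25$ and the hypotheses of Theorem 3.1 are in force.

**Lemma 3.2 (A Short Plan That Simulation Cannot Find).** *There are a set $\mathcal U\subseteq\{0,1\}^K\setminus\{0\}$ with $\log|\mathcal U|\le(1+8\eta)(m/B)\log N$ and a random labelling $f:\mathcal U\to\mathbb Z_A$ with the following properties. Let $X$ be uniform on $\mathcal U$ and let $Y=f(X)$.*

1. *There is a $B$-plan, drawn together with $f$, whose average error is at most $3\eta$. It outputs $0$ on the all-zero context.*
2. *Any procedure that knows $\mathcal U$, asks $m$ questions, and adaptively reads $f$ at $N$ points of its choice has average error at least $\kappa-4\eta$.*

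A natural attempt would make $f$ a random function of $B$ hidden features. Pairs of simulated users that agree on those features can then expose them, which costs a factor of two in the exponent. The construction in Appendix 6.3 uses two stages to remove this signal.

**Lemma 3.3 (A Short Plan That Cannot Be Learned in Advance).** *There is a random law $P$ with $P(X=0)=0$ and $\mathbb H(X)\le(1+8\eta)\log N$, for which some $B$-plan never errs and outputs $0$ on the all-zero context. Every amortized $(m,N)$-agent has average error at least $\kappa-2\eta$ on $P$. This remains true if its simulator samples from a fixed mixture of $P$ with the point $(X,Y)=(0,0)$.*

The proof is in Appendix 6.4.

Lemma 3.2 counts every label that the agent sees, whatever its origin. It therefore also limits how fast a question policy can improve across users.

**Corollary 3.4 (Cumulative Regret).** *Assume the hypotheses of Theorem 3.1. Suppose an agent serves $T\le N$ independent users from $P$, asks each at most $m$ questions, and makes at most $N-T$ calls in total. Even if it sees each user's full context and correct action afterwards, there is a $P$ with $\mathbb H(X)\le H$ on which its cumulative regret is at least*

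$$(1-\gamma)\,\kappa\,T\min\{1,BH/(m\log N)\}.$$

### 3.2 Convergence Analysis

There are doubly exponentially many $B$-plans, so a small batch cannot estimate all their errors. The number of possible pairs of a leaf and an action is much smaller, at most

$$M=A(2K+1)^B.$$

This is enough to control each plan up to the information that it gathers.

For a plan $\pi$, let $\tau$ be the partial context at the leaf reached by $X$. Define

$$b_P(\pi)=\mathbb E\big[1-\max_aP(Y=a\mid\tau)\big],\qquad \rho_\pi=\frac{P(\tau\mid Z)}{P(\tau)}.$$

Thus $b_P(\pi)$ is the error of the best action given the answers to $\pi$. Set $c=\kappa$ for the ordinary simulator and $c=1$ for a general latent simulator.

**Lemma 3.5 (A Plan Generalizes or Informs).** *Let $z_1,\dots,z_n$ be independent draws of $Z$, let $\hat P=\frac1n\sum_jP(\cdot\mid z_j)$, and let $L>0$. There is a function $\Delta$ of the batch, with $\mathbb E\Delta\le\sqrt{2L\ln M/n}$, such that every $B$-plan satisfies*

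$$b_P(\pi)\le\mathrm{err}_{\hat P}(\pi)+\Delta+c\,P(\rho_\pi>L).$$

*If $L>e$, then also $P(\rho_\pi>L)\le\mathbb I(Z;\tau)/\log(L/e)$.*

The proof is in Appendix 6.1. The information terms telescope across rounds, which gives a bound with no restriction on the parameters.

**Theorem 3.6 (Regret of Scenario Search).** *For every $P$ and every $L>e$, Algorithm 1 has regret at most*

$$\frac{c\,\mathbb I(Z;X)}{R\log(L/e)}+\sqrt{\frac{2L\ln M}{n}}+\frac1{\sqrt n}.$$

*Its regret is also at most $\kappa+n^{-1/2}$. With the ordinary simulator and $R=1$, it is at most $4(2^B\ln M/n)^{1/3}$.*

The proof is in Appendix 6.2. The last bound is a standard consequence of empirical risk minimization, and it shows that the upper end of (1) is a real threshold. Take $H\gg B$, with $H$ and $K$ suitable polynomials in $B$. At $N=2^{(1-\gamma)B}$, small regret requires $\Omega(H)$ questions. At $N=2^{(1+\gamma)B}$, $B$ questions give vanishing regret.

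## 4 Conclusion, Limitations, and Future Work

Within the range (1), the worst-case quality of a decision depends on the two budgets only through $m\log N$. Repeated planning against simulated users attains the optimal constant. Its advantage over a policy trained in advance comes from drawing new simulations conditioned on the real answers.

The results have several limits.

- They are worst-case statements, and structured populations can be much easier.
- The simulator is assumed exact and is the agent's only source of knowledge about $P$. The lower bounds do not cover side information or access to exact conditional probabilities.
- Scenario Search is optimal in calls, with no claim about running time. Appendix 7 gives a polynomial-time rule that is optimal up to a constant factor when the budgets are polynomial in $B$.

We leave open whether the gain from larger $N$ can be achieved in time polynomial in $N$ and $K$, and whether answer noise can be discounted without access to a latent type.

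## 5 Notation

| Symbol | Meaning |
|---|---|
| $K$, $A$, $\kappa$ | Number of features, number of actions, and $1-1/A$ |
| $B$, $m$ | Question budgets of the benchmark and the agent |
| $N$, $s$ | Number of simulator calls, and $\log N$ |
| $H$ | Bound on the entropy of the context |
| $R$, $n$ | Rounds and batch size of Scenario Search |
| $\sigma$, $\tau$ | Partial contexts |
| $M$ | $A(2K+1)^B$ |
| $\gamma$, $\eta$ | Relative precision, and $\gamma/25$ |

## 6 Theoretical Results

### 6.1 Proof of Lemma 3.5

For each action $a$ and each partial context $\tau$ of size at most $B$ with $P(\tau)>0$, define

$$\xi_{\tau,a}(z)=\frac{P(\tau,\ Y\ne a\mid z)}{P(\tau)}\ \mathbf 1\Big\{\frac{P(\tau\mid z)}{P(\tau)}\le L\Big\}.$$

There are at most $M$ such functions. Each satisfies $0\le\xi\le L$ and $\mathbb E\xi\le1$, so $\mathbb E\xi^2\le L$. Write $\bar\xi$ for the batch average, and set

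$$\Delta=\max_{\tau,a}\,(\mathbb E\xi_{\tau,a}-\bar\xi_{\tau,a}).$$

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb E\,e^{\lambda(\mathbb E\xi-\bar\xi)}\le e^{\lambda^2L/(2n)}$ for every $\lambda>0$. Hence $\mathbb E\Delta\le(\ln M)/\lambda+\lambda L/(2n)$. Optimizing $\lambda$ gives the stated bound.

Let $\pi$ be any $B$-plan, with action $a(\tau)$ at leaf $\tau$. Summing over its leaves of positive probability,

$$P(\pi\text{ errs},\ \rho_\pi\le L)=\sum_\tau P(\tau)\,\mathbb E\xi_{\tau,a(\tau)}\le\sum_\tau P(\tau)\,\bar\xi_{\tau,a(\tau)}+\Delta\le\mathrm{err}_{\hat P}(\pi)+\Delta.$$

Since $b_P(\pi)\le\mathrm{err}_P(\pi)$, this proves the first inequality with $c=1$.

If $Z=(X,Y)$, then $\rho_\pi=1/P(\tau)$ almost surely, so the leaf determines whether $\rho_\pi>L$. At those leaves, replace $a(\tau)$ by the most probable action, which errs with conditional probability at most $\kappa$. This gives $c=\kappa$.

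For the second inequality, let $\phi(r)=r\ln r-r+1$. Then $\phi(r)\ge0$ and $\phi(r)\ge r\ln(r/e)$. Let $\mathbb E_\otimes$ denote expectation with $Z$ and $\tau$ drawn independently from their marginals. Since $\mathbb E_\otimes\rho_\pi=1$,

$$(\ln2)\,\mathbb I(Z;\tau)=\mathbb E_\otimes\phi(\rho_\pi)\ge\ln(L/e)\,\mathbb E_\otimes\big[\rho_\pi\mathbf 1\{\rho_\pi>L\}\big]=\ln(L/e)\,P(\rho_\pi>L).\qquad\square$$

### 6.2 Proof of Theorem 3.6

Let $\sigma_t$ be the partial context after round $t$, and let $P_t=P(\cdot\mid\sigma_t)$. The simulator's outputs depend on the real user only through answers already given. So, conditional on everything the agent has seen, including the batch for round $t+1$, the user has law $P_t$.

Put $b_t=\mathbb E[1-\max_aP_t(Y=a)]$. The posterior is a martingale and the maximum is convex, so $b_t$ is nonincreasing.

Let $\pi^*$ attain $e_B(P)$. The plan $\pi_t$ chosen in round $t$ has batch error at most that of $\pi^*$, and the batch error of $\pi^*$ is unbiased. Therefore

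$$\mathbb E\,\mathrm{err}_{\hat P}(\pi_t)\le\mathbb E\,\mathrm{err}_{P_{t-1}}(\pi^*)=e_B(P).$$

Let $I_t$ be the mutual information under $P_{t-1}$ between $Z$ and the leaf of $\pi_t$, with $\pi_t$ held fixed. Applying Lemma 3.5 to $P_{t-1}$ gives

$$b_R\le b_t\le e_B(P)+\sqrt{2L\ln M/n}+\frac{c\,\mathbb EI_t}{\log(L/e)}.\tag{2}$$

Let $\Phi_t\ge0$ be the mutual information between $Z$ and $X$ under $P_t$. The leaf of a fixed plan is a function of $X$, so the chain rule gives $\mathbb E\Phi_{t-1}=\mathbb EI_t+\mathbb E\Phi_t$. Thus $\sum_t\mathbb EI_t\le\mathbb I(Z;X)$. Averaging (2) over the rounds bounds $b_R-e_B(P)$ by the first two terms in the theorem.

For the last step of the algorithm, let $v$ be the probability vector of $Y$ under $P_R$ and let $\hat v$ be its batch estimate. Let $a^*$ and $\hat a$ be their respective maximizers. Then

$$v_{a^*}-v_{\hat a}\le(v_{a^*}-\hat v_{a^*})+\|\hat v-v\|_2.$$

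The first term has mean zero. Given $\sigma_R$, the estimate $\hat v$ averages $n$ independent probability vectors with mean $v$, so $\mathbb E\|\hat v-v\|_2\le n^{-1/2}$. The agent's error is therefore at most $b_R+n^{-1/2}$. This proves the first bound, and $b_R\le\kappa$ proves the second.

For the third bound, a plan has at most $2^B$ leaves. With the ordinary simulator this gives $P(\rho_\pi>L)\le2^B/L$. Take $\zeta=(2^B\ln M/n)^{1/3}$ and $L=2^B/\zeta$ in the first inequality of Lemma 3.5. The regret is at most $\zeta+\sqrt2\,\zeta+n^{-1/2}\le4\zeta$. $\square$

### 6.3 Proof of Lemma 3.2

**Step 1: Parameters.** Define the following constants, which depend only on $A$ and $\eta$:

$$k=1+\lceil2/\eta\rceil,\qquad\beta=\eta^22^{-A-3},\qquad d=2+\lceil2/\beta\rceil.$$

The constant $C$ is chosen sufficiently large after these. Write $s=\log N$. Condition (1) gives $m\ge B\ge s\ge C\log m$, so $m$, $B$ and $s/\log m$ are all at least $C$. Put $\delta=m^{-d}$ and $K_0=m^{2d+k+2}\le K$. We use $K_0$ features and set the others to zero.

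Choose $p\in(0,1/2]$ such that

$$B\,h(p)=(1+4\eta)s.$$

This is possible because $(1+4\eta)(1-\gamma)\le1$. Recall that $h(p)\le p\log(e/p)$. If $p<1/B$, then $Bh(p)\le\log(eB)\le s$, a contradiction. Hence

$$p\ge\frac1B\ge\frac1m,\qquad pB\ge\frac{s}{\log(eB)}\ge\frac{s}{2\log m}\ge\frac C2.\tag{3}$$

Let $Q$ denote the law of independent Bernoulli$(p)$ bits, for strings of any length. For a single bit, $-\log Q$ has mean $h(p)$ and variance at most $p\log^2(1/p)\le h(p)^2/p$. For a string $w\sim Q$ of length $b\ge B/2$, Chebyshev's inequality and (3) give

$$Q\big(|{-\log Q(w)}-b\,h(p)|>\eta\,b\,h(p)\big)\le\frac1{\eta^2bp}\le\eta.\tag{4}$$

**Step 2: The population.** Let $u=\lceil2^{(1+2\eta)m\,h(p)}\rceil$. Then $\log u\le(1+8\eta)ms/B\le2m$. Draw a $u\times K_0$ matrix of independent Bernoulli$(p)$ entries. Give its rows independent uniform labels $g$ in $\mathbb Z_A$. Consider two properties.

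- **(P1)** For every set of at most $k$ rows and every pattern $v$ on those rows, the fraction of columns showing $v$ is $(1\pm\delta)Q(v)$.
- **(P2)** For every action $a$ and every partial context $\tau$ on $m$ features with $Q(\tau)\ge2^{-(1+\eta)m\,h(p)}$, at least $(1-\eta)uQ(\tau)/A$ rows agree with $\tau$ and have $g$-label $a$.

In (P1), $Q(v)\ge m^{-k}$. Chernoff and union bounds show that (P1) fails with probability at most

$$2k(2u)^k\exp(-\delta^2m^{-k}K_0/3)=2k(2u)^ke^{-m^2/3}<1/2.$$

In (P2), each count is binomial with mean at least $2^{\eta mh(p)}/A\ge N^\eta/A$. Since $N\ge m^C$, (P2) fails with probability at most

$$A(2K_0)^m\exp\big(-\eta^2N^\eta/(2A)\big)\le\eta/2.$$

By Markov's inequality, we can fix a matrix that satisfies (P1) and for which (P2) holds with probability at least $1-\eta$ over $g$. By (P1), its rows are distinct and nonzero. They form $\mathcal U$.

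**Step 3: Under $g$, no $m$-plan does much better than guessing.** Fix $g$ satisfying (P2), and fix any $m$-plan. We may assume that the plan asks exactly $m$ distinct features among the first $K_0$.

Under $Q$ its answers are independent Bernoulli$(p)$ bits. By (4), the leaves covered by (P2) have total $Q$-probability at least $1-\eta$. At each such leaf, $A-1$ of the labels are wrong. The plan's error on a uniform row is therefore at least $\kappa(1-\eta)^2$.

Once $g$ and the coins are fixed, any procedure that asks $m$ questions is an $m$-plan, however much of $g$ it reads. Its average error under $g$ is thus at least

$$\kappa(1-\eta)^3.\tag{5}$$

**Step 4: The planted labelling.** Let $B_1=\lceil(1-\eta)B\rceil$. Draw columns $i_1,\dots,i_{B_1}$ independently and uniformly from $[K_0]$. The *bucket* of a context $x$ is $w(x)=(x_{i_1},\dots,x_{i_{B_1}})$.

Call a bucket $w$ *rare* if $Q(w)\le N^{-(1+\eta)}$. Since $(1-\eta)B_1h(p)\ge(1+\eta)s$, inequality (4) shows that the rare buckets have total $Q$-probability at least $1-\eta$.

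Let $r=\lfloor\eta^22^{-A-1}pB\rfloor$. By (3),

$$r\ge\beta s/\log m\ge1.\tag{6}$$

For each bucket $w$ and each $j\in[r]$, draw an independent infinite sequence of independent uniform columns. Divide it into consecutive groups of $A$ columns, with positions in each group indexed by $\mathbb Z_A$. A group is *decisive* for $x$ if $x$ has a 1 in exactly one of its positions. Let $\psi_{w,j}(x)$ be that position in the first decisive group.

For $x\in\mathcal U$ with $w(x)$ rare, set

$$f(x)=\sum_{j=1}^r\psi_{w(x),j}(x)\pmod A.$$

Give every other row an independent uniform label.

**Step 5: A short plan usually computes $f$.** The plan asks for $w(x)$. If the bucket is rare, it reads each of the bucket's $r$ sequences up to the first decisive group and outputs the sum. It outputs $0$ if the bucket is not rare or if its $B$ questions run out. The all-zero context has no decisive group, so the output there is $0$.

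Fix $x\in\mathcal U$. By (P1), its bucket fails to be rare with probability at most $(1+\delta)^B\eta\le2\eta$. A group is decisive for $x$ with probability at least

$$A(1-\delta)^Ap(1-p)^{A-1}\ge Ap\,2^{-A}.$$

Each sequence therefore takes at most $2^A/p$ questions in expectation, and all $r$ together take at most $\eta^2B/2$. At least $\eta B/2$ questions remain after the bucket is read. By Markov's inequality, they run out with probability at most $\eta$. This proves part 1.

**Step 6: Any $N+1$ labels are nearly independent.** We claim that for every $W\subseteq\mathcal U$ with $|W|\le N+1$ and every $y\in\mathbb Z_A^W$,

$$\mathbb P(f|_W=y)\ge(1-\eta)A^{-|W|}.\tag{7}$$

*Rare buckets contain few rows of $W$.* By (P1), any $k$ given rows share a rare bucket with probability at most

$$(1+\delta)^{B_1}\sum_{w\text{ rare}}Q(w)^k\le2N^{-(1+\eta)(k-1)}.$$

There are at most $N^k$ choices of $k$ rows from $W$, and $\eta(k-1)\ge2$. With probability at least $1-2/N$, every rare bucket therefore contains fewer than $k$ rows of $W$. Condition on columns $i_1,\dots,i_{B_1}$ for which this holds.

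*Labels within one bucket are nearly uniform.* Let $J$ be the set of rows of $W$ in a rare bucket $w$. Let $\mu$ be the law of $(\psi_{w,1}(x))_{x\in J}$, and let $\nu$ be uniform on $\mathbb Z_A^J$.

By (P1), a uniform column restricted to $J$ can be coupled with an ideal column of independent Bernoulli$(p)$ bits so that they differ with probability at most $\delta$. Couple the whole sequence in this way, independently across positions. In the ideal sequence the rows are independent, and each row's symbol is uniform by symmetry. The ideal symbols thus have law $\nu$.

Let $S$ be the number of ideal columns read until every row of $J$ has had a decisive group. Then $\mathbb ES\le k2^A/p\le k2^Am$. The event $\{S\ge t\}$ depends only on the first $t-1$ columns. So the two sequences differ within their first $S$ columns with probability at most $\delta\,\mathbb ES$. It follows that

$$\|\mu-\nu\|_1\le2\delta k2^Am\le m^{2-d}.$$

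The law of $f|_J$ is the convolution power $\mu^{*r}$. Since $\mu*\nu=\nu*\nu=\nu$, we have $\mu^{*r}-\nu=(\mu-\nu)^{*r}$. By (6) and the choice of $d$,

$$\|\mu^{*r}-\nu\|_1\le m^{(2-d)r}\le N^{-2}.$$

Every value of $f|_J$ therefore has probability at least $A^{-|J|}(1-A^kN^{-2})$.

*Combining the buckets.* Different rare buckets use independent sequences, and the remaining rows have independent uniform labels. Hence

$$\mathbb P(f|_W=y)\ge\Big(1-\frac2N\Big)\Big(1-\frac{(N+1)A^k}{N^2}\Big)A^{-|W|},$$

which gives (7).

**Step 7: Adaptive procedures.** Fix the real user $x$ and the procedure's coins. The procedure adaptively reads at most $N$ labels and outputs an action. Reading one more label, that of $x$, determines whether it errs.

The error event is thus a disjoint union of events of the form "the labelling equals $y$ on $W$", with $|W|\le N+1$. By (7), each is at least $1-\eta$ times as likely under $f$ as under $g$. Averaging over $x$ and the coins and using (5), the error under $f$ is at least $\kappa(1-\eta)^4\ge\kappa-4\eta$. This proves part 2. $\square$

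### 6.4 Proof of Lemma 3.3

Let $\ell=\lceil(1+\eta)s\rceil$. Use $\ell$ address features and $m^2$ blocks of $A$ features each, and set all other features to zero. Draw a uniformly random table $t:\{0,1\}^\ell\to[m^2]$.

A user has a uniform address $w$ and an independent uniform correct action $Y$. Outside the address, the context has a single 1, at position $Y$ of block $t(w)$. Then $\mathbb H(X)=\ell+\log A\le(1+8\eta)s$. A plan that reads the address and then block $t(w)$ determines $Y$ in $\ell+A\le B$ questions. Let it output $0$ if that block contains no 1.

Let $D$ consist of the agent's coins and all simulator responses received before its first question. Even under the mixture in the statement, a response has at most $2^\ell m^2A+2\le2^{2m}$ possible values. Hence $\mathbb I(t;D)\le2mN$. The entries of $t$ are independent, so

$$2^{-\ell}\sum_w\mathbb I(t(w);D)\le2^{-\ell}\,\mathbb I(t;D)\le2mN^{-\eta}\le\eta^2.$$

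Let $F(D,w)$ be the set of blocks that the agent touches when address questions are answered according to $w$ and all other answers are zero. This is well defined because the agent makes no calls between questions, and $|F(D,w)|\le m$.

If $t(w)$ were independent of $D$, it would lie in $F(D,w)$ with probability at most $1/m$. Pinsker's and Jensen's inequalities therefore give

$$\mathbb P\big(t(w)\in F(D,w)\big)\le1/m+\eta\le2\eta.$$

The complementary event is independent of $Y$. On it, the answers, the later calls and the action do not depend on $Y$. The error is thus at least $\kappa(1-2\eta)\ge\kappa-2\eta$. $\square$

### 6.5 Proofs of Theorem 3.1 and Corollary 3.4

**Upper bounds.** Run Algorithm 1 with $R=m/B$ and $n=\lfloor N/(R+1)\rfloor$. Apply Theorem 3.6 with $L=n/(2m^4\ln M)$.

We have $\ln M=O_A(m\log K)$ and $N\ge(m\log K)^C$. For large $C$, it follows that $\log(L/e)\ge(1-\gamma/4)s$ and $n\ge m^4$. The first two bounds of Theorem 3.6 then give regret at most

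$$(1+\gamma/2)\,\kappa\min\Big\{1,\frac{BH}{ms}\Big\}+\frac2{m^2}.$$

Since $H\ge1$ and $s\le B$, the minimum is at least $1/m$. Since $m\ge C$, the last term is at most $\gamma\kappa/2$ times the minimum. This proves the upper bound on $\mathcal R$. The same argument with $m$ replaced by $B$ uses one round and proves the upper bound on $\mathcal R_{\rm am}$.

**Lower bounds.** For $\mathcal R$, use the instance of Lemma 3.2 and put $G=ms/B$. For $\mathcal R_{\rm am}$, use the instance of Lemma 3.3 and put $G=s$. In both cases $s\le G\le m$, and the context has entropy at most $(1+8\eta)G$. Set

$$\lambda=\min\Big\{1,\frac{H}{(1+9\eta)G}\Big\}\ge\frac1{2m}.$$

Draw the user from the instance with probability $\lambda$, and otherwise let $(X,Y)=(0,0)$. Because $\log(2em)\le\eta s$, this mixture satisfies

$$\mathbb H(X)\le h(\lambda)+\lambda(1+8\eta)G\le\lambda\big(\log(e/\lambda)+(1+8\eta)G\big)\le\lambda(1+9\eta)G\le H.$$

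The short plan is correct on the all-zero user, so the benchmark's average error is at most $3\eta\lambda$.

In the first instance, the law of $X$ does not depend on $f$. A simulator call can be reproduced by sampling a context from the known conditional law and reading at most one value of $f$. Lemma 3.2 therefore applies to every $(m,N)$-agent, conditional on the real user lying in $\mathcal U$. In the second instance, Lemma 3.3 applies directly.

In both cases the agent's average error is at least $\lambda(\kappa-4\eta)$. Since $\kappa\ge1/2$, its average regret is at least

$$\lambda(\kappa-7\eta)\ge\frac{1-14\eta}{1+9\eta}\,\kappa\min\{1,H/G\}\ge(1-\gamma)\,\kappa\min\{1,H/G\}.$$

Some realization of the instance has regret at least this average. $\square$

**Corollary 3.4.** Use the first mixture. Each earlier user can be reproduced by sampling a context and reading at most one label. When the agent acts for any user, it has thus read at most $N$ labels. The bound above holds for each user on average over $f$. Sum over the users and choose an $f$ that attains at least the average. $\square$

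## 7 Baseline Methods

A simple baseline ignores the action and asks the question whose *answer* is most uncertain. This is generalized binary search [Dasgupta, 2004], implemented with samples. At each of $m$ steps, it draws $n$ contexts conditioned on the answers so far and asks a feature of largest empirical entropy. It then acts as in step 3 of Algorithm 1.

**Lemma 7.1 (Regret of Maximum Answer Entropy).** *Let $m\ge B\ge2$ and $n=\lceil m^{12}\ln(2K)\rceil$. If $\mathbb H(X)\le H$, this rule has regret at most $BH/(m\log B)+5/m^2$.*

*Proof.* Before step $t$, let $p_t\le1/2$ be the largest posterior probability that any one feature takes its less likely value. Follow the optimal $B$-plan along the more likely answers. The user leaves this path with posterior probability at most $\min\{1,Bp_t\}$. The action at the end of the path therefore loses at most this much relative to the plan.

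For $p\le1/B$ we have $h(p)\ge p\log B$. For $1/B\le p\le1/2$ we have $h(p)\ge(\log B)/B$. Thus $\min\{1,Bp_t\}\le Bh(p_t)/\log B$.

Let $b_m$ be the expected error of the best action after all $m$ answers. This error does not increase with further answers, so

$$b_m-e_B(P)\le\frac{B}{m\log B}\sum_{t=1}^m\mathbb E\,h(p_t).$$

By Hoeffding's inequality, the largest error among the $K$ empirical frequencies has mean at most $\sqrt{\ln(2K)/(2n)}\le m^{-6}$. Also $|h(a)-h(b)|\le h(|a-b|)\le2\sqrt{|a-b|}$. In expectation, the chosen feature therefore has entropy at least $h(p_t)-4m^{-3}$.

By the chain rule, the expected entropies of the chosen features sum to at most $H$. Hence $\sum_t\mathbb E\,h(p_t)\le H+4m^{-2}$. Selecting the action adds at most $n^{-1/2}\le m^{-2}$. $\square$

This rule runs in time polynomial in $m$ and $K$. Its guarantee has the form of the exchange law with $\log N$ replaced by $\log B$. Within the range (1), and with $N$ polynomial in $B$, no method improves on its worst-case regret by more than a constant factor. This includes entropy search with any number of candidates and any depth of lookahead that fit the call budget.

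## 8 Other Related Works

### 8.1 Experiment Design

Golovin et al. [2010] determine the correct class with expected cost within a factor $O(\log(1/p_{\min}))$ of optimal, where $p_{\min}$ is the smallest prior mass. Chen et al. [2017] treat correlated noisy tests. Chen et al. [2015] analyze greedy information gain under conditional independence and a separability condition. These results assume access to the model's probabilities and do not count simulations. Our guarantee differs in allowing an additive error $\varepsilon$, and its overhead, of order $H/(\varepsilon\log N)$, falls as the simulation budget grows.

For uniform independent features, Blanc et al. [2021] give a black-box strategy whose overhead is governed by total influence. For language model agents, Echarghaoui et al. [2026] compare greedy selection with the best fixed question set under conditional independence. Foster et al. [2021] train design policies in advance from simulations, the approach that motivates our amortized model.

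### 8.2 Planning with a Simulator

Sparse sampling [Kearns et al., 2002] plans with a number of calls exponential in the horizon. Optimizing a policy against sampled scenarios appears in Ng and Jordan [2000]. Somani et al. [2013] replan online against scenarios and penalize large policies to prevent overfitting. Algorithm 1 belongs to this family. The new point in its analysis is that no penalty is needed when extra questions are allowed, because overfitting can be charged to information gained.

### 8.3 Sample Size and Information

Chatterjee and Diaconis [2018] relate the sample size of importance sampling to the exponential of a relative entropy. Their truncation of likelihood ratios is the device used in Lemma 3.5. McAllester and Stratos [2020] show that $N$ samples can certify only $O(\log N)$ bits of mutual information without distributional assumptions. Bounding cumulative loss by a telescoping information term follows Russo and Van Roy [2016].

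### 8.4 Combining Ideas

Lemma 3.2 draws on two-level hashing [Fredman et al., 1984], unbiased extraction from biased bits [von Neumann, 1951], and the pointwise comparison of transcripts [Patarin, 2008]. Using hashing to pass the birthday barrier is a known theme in cryptography [Berman et al., 2013]. Lemma 3.3 uses the standard information argument for indexing. The additional requirement here is that a depth-$B$ tree must compute the hidden labelling from features that each carry only about $(\log N)/B$ bits. Meeting that requirement makes the lower bound agree with the upper bound in its leading constant. To our knowledge, no earlier work determines this trade-off.
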